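\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}

\topmargin= - 8 true mm
\newcommand{\pr}{\mathbb{P}}
\newcommand{\exn}{\mathbb{E}\,}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ep}{\varepsilon}
\newcommand{\oF}{\overline{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\CP}{\mathrm{CP}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{On limiting cluster size distributions for exceedances of linear processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Every distribution $G$ on $\N$ is known to be the limiting cluster size distribution for
the exceedances of some stationary sequence. We show that the sequence can be taken to be
a linear process with i.i.d.\ innovations. If the innovations are symmetric with regularly
varying tails, the coefficients are positive, and the marginal tail is of larger order
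than that of the innovations, then every $G$ can be obtained by just permuting the
coefficients. This is compatible with any moment condition of order $o(x^2)$ on the
innovations. Finite variance, on the other hand, forces $G$ to have a finite mean,
provided that some exponential moment of positive order of the process is infinite.
\end{abstract}

\bigskip

Let $\{X_k\}$ be a stationary real-valued sequence, let $\{u_n\}$ be a sequence of levels,
and put
\[
N_n (A):= \#\{k\ge 1:\, k/n\in A, \ X_k > u_n\}, \qquad A\in \mathcal{B}(\R_+).
\]
Under mild mixing conditions, the only possible limits of the point processes $N_n$ are
compound Poisson~\cite{HsHuLe}. Write $\CP(\lambda,G)$ for the compound Poisson process
with rate $\lambda\in(0,\infty)$ and compounding law $G=\{g_k\}_{k\ge1}$. We call $G$ a
{\em cluster law\/} of $\{X_\bullet\}$ if $N_n$ converges in distribution to
$\CP(\lambda,G)$ for some $\{u_n\}$ and~$\lambda$, and we set
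\[
\mu:=\exn\zeta,\qquad \zeta\sim G.
\]
Borovkov and Novak~\cite{BoNo} proved that every $G$ is a cluster law. Their sequence is a
regenerative process built for the given $G$, and most of the work goes into the case
$\mu=\infty$.

That case does not appear in the classical theory for the basic time series model, the
linear process
\begin{equation}
X_k=\sum_{j\ge0}c_j\ep_{k-j},
\label{LP}
\end{equation}
where the $\ep_k$ are independent copies of a random variable $\ep$ and the series
converges a.s. Suppose that
\begin{equation}
\begin{array}{c}
\ep\ \mbox{is symmetric, and}\ \oF(x):=\pr(\ep>x)\ \mbox{is}\\
\mbox{regularly varying with index}\ -\alpha<0.
\end{array}
\label{R}
\end{equation}
By the results of Davis and Resnick~\cite{DaRe} (see~\cite{Ro} for stable innovations), if
$c_j>0$ and $\sum_j c_j^\delta<\infty$ for some $\delta\in(0,\alpha\wedge1)$, then the
cluster law is given by
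\begin{equation}
\pr(\zeta>j)=\bigl(c_{(j)}/c_{(0)}\bigr)^\alpha,\qquad j\ge0,
\label{DR}
\end{equation}
where $c_{(0)}\ge c_{(1)}\ge\cdots$ are the ordered coefficients. Thus $\mu$ is finite and
the order of the coefficients is irrelevant. The underlying relation
$\pr(X_0>x)\sim\oF(x)\sum_jc_j^\alpha$ was obtained under weaker summability conditions
in~\cite{MiSa}. Processes for which nothing beyond the convergence of~\eqref{LP} is assumed
were considered, in connection with partial sums, in~\cite{BaJaLo}.

In this note we ask: {\em Is every distribution on $\N$ the cluster law of a linear
process and, if so, how light can the tails of the innovations be?} The answer to the
first part is positive, in a form resembling Riemann's rearrangement theorem. For
instance, take a symmetric $\ep$ with
\begin{equation}
\oF(x)\sim x^{-\alpha}(\ln x)^{-2},\qquad c_j=(j+1)^{-1/\alpha},\qquad 0<\alpha<2.
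\label{EX}
\end{equation}
Permuting these coefficients leaves the law of $X_0$ unchanged, but produces every cluster
law $G$, together with any extremal index in $[0,1/\mu]$. Theorem~1 gives a necessary and
sufficient condition for this to happen under~\eqref{R} with positive coefficients.
Theorem~2 shows that, under~\eqref{R}, monotone coefficients produce exactly the laws whose
moments of all orders $p<1$ are finite. Theorem~3 answers the second part of the question
for processes with $\exn e^{sX_0}=\infty$ for some $s>0$: the boundary is the second moment
of~$\ep$. Its lower bound requires neither symmetry nor regular variation.

We will use standard facts on regular variation from~\cite{BiGoTe}. Under~\eqref{R}, by the
three series theorem, \eqref{LP} converges a.s.\ iff
\begin{equation}
\sum_{j\ge0}I(c_j)<\infty,\qquad I(c):=\exn(1\wedge c^2\ep^2),
\label{CV}
\end{equation}
and then $c_j\to0$. For $\alpha<2$, Karamata's theorem gives
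\begin{equation}
I(c)\sim\frac{4}{2-\alpha}\,\oF(1/c),\qquad c\downarrow0,
\label{KA}
\end{equation}
so that \eqref{CV} holds in the example~\eqref{EX}. Recall that $\{X_\bullet\}$ has {\em
extremal index\/} $\theta$ if $\pr(\max_{1\le k\le n}X_k\le v_n)\to e^{-\theta\lambda}$
whenever $n\pr(X_0>v_n)\to\lambda\in(0,\infty)$. By a {\em rearrangement\/} of~\eqref{LP} we
mean the process obtained by permuting the sequence $\{c_j\}_{j\ge0}$.

\begin{theorem}
Let \eqref{R} and \eqref{CV} hold, and let all $c_j>0$. The following are equivalent:
\begin{itemize}
\item[\rm(i)] $\pr(X_0>x)/\oF(x)\to\infty$ as $x\to\infty$;
\item[\rm(ii)] some rearrangement of \eqref{LP} has a cluster law with $\mu=\infty$;
\item[\rm(iii)] for every distribution $G$ on $\N$ and every $\theta\in[0,1/\mu]$, some
rearrangement of \eqref{LP} has cluster law $G$ and extremal index~$\theta$.
\end{itemize}
These conditions are satisfied whenever $\sum_jc_j^\alpha=\infty$.
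\end{theorem}

We need two lemmas. The first one replaces the sum in \eqref{LP} with its largest term. Put
\[
X_k^*:=\sup_{j\ge0}\,(c_j\ep_{k-j})^+,\qquad S(x):=\sum_{j:\,c_j\ne0}\oF(x/|c_j|).
\]
Under \eqref{R} and \eqref{CV}, $S(x)$ is finite for $x>0$. As $x/|c_j|\to\infty$ uniformly
in $j$, the function $S$ is regularly varying with index $-\alpha$, and so is the sum of
any non-empty collection of its terms.

\begin{lemma}
Let \eqref{R} and \eqref{CV} hold, the $c_j$ being real and not all zero. Then
$\pr(X_0>x)\sim S(x)$. Further, let $W$ be regularly varying with index $-\alpha$, and
suppose that the process of exceedances of $v_n$ by $\{X^*_\bullet\}$ converges to
$\CP(\lambda,G)$ whenever $v_n\to\infty$ and $nW(v_n)\to\lambda\in(0,\infty)$. Then the
same is true for $\{X_\bullet\}$, and $G$ is the only cluster law of~$\{X_\bullet\}$.
\end{lemma}

{\em Proof.} We first show that, for any $\eta\in(0,1)$,
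\begin{equation}
\pr(|X_0^+-X_0^*|>\eta x)=O(x^{-3\alpha/2}),\qquad x\to\infty.
\label{AP}
\end{equation}
Set $\xi_j:=c_j\ep_{-j}$, $\gamma:=(\alpha\wedge2)/2$ and
$\delta:=\gamma\eta/(2\alpha)<\eta$, and call $\xi_j$ large if $|\xi_j|>\delta x$. The
probability of having two or more large terms is at most
$(2S(\delta x))^2=x^{-2\alpha+o(1)}$. The sum
$Z:=\sum_j\xi_j\ind\{|\xi_j|\le\delta x\}$ has independent centred terms and variance
\[
\sigma^2\le\sum_j\exn(\xi_j^2\wedge x^2)=\sum_jI(c_j)+4\int_1^x yS(y)\,dy=O(x^{2-\gamma}).
\]
Hence, by Bennett's inequality,
\[
\pr(|Z|>\eta x)\le2\Bigl(\frac{e\sigma^2}{\eta\delta x^2}\Bigr)^{\eta/\delta}
=O(x^{-2\alpha}).
\]
Suppose that $|Z|\le\eta x$ and there is at most one large term. If there is a positive
large term, then it equals $X_0^*$ and $X_0=X_0^*+Z$. Otherwise both $X_0^+$ and $X_0^*$
lie in $[0,\eta x]$. This proves~\eqref{AP}. Since $\pr(X_0^*>x)\sim S(x)$ by independence
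and $S$ is regularly varying, the first claim follows.

If $nW(v_n)\to\lambda$, then $v_n=n^{1/\alpha+o(1)}$. So, by~\eqref{AP}, for any fixed $T$,
\[
\pr\Bigl(\max_{1\le k\le Tn}|X_k^+-X_k^*|>\eta v_n\Bigr)\to0.
\]
Outside this event, the process of exceedances of $v_n$ by $\{X_\bullet\}$ lies, on
$[0,T]$, between the processes of exceedances of $(1\pm\eta)v_n$ by $\{X^*_\bullet\}$.
These converge to $\CP(\lambda(1\pm\eta)^{-\alpha},G)$. Passing to Laplace functionals and
letting $\eta\to0$, we get the required convergence.

Finally, choose $v_n\uparrow\infty$ with $nW(v_n)\to1$. Then
$\pr(\max_{1\le k\le n}X_k\le av_n)\to\exp(-a^{-\alpha})$ for all $a>0$. If some levels
$u_n$ lead to the limit $\CP(\lambda,G')$, then necessarily
$u_n/v_n\to\lambda^{-1/\alpha}$. Hence $nW(u_n)\to\lambda$ and $G'=G$.
\hfill$\square$

\medskip
The second lemma makes no assumptions on the distribution of~$\ep$.

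\begin{lemma}
Suppose that the process \eqref{LP} has a cluster law with $\mu=\infty$. Let $J$ be a
finite set such that $Y:=\sum_{j\in J}c_j\ep_{-j}$ is unbounded above. Then, for some
$C>0$,
\[
\pr(X_0+C>x)/\pr(Y>x)\to\infty,\qquad x\to\infty.
\]
\end{lemma}

{\em Proof.} Let $N_n$ converge to $\CP(\lambda,G)$. Then
\begin{equation}
\pr\Bigl(\max_{1\le k\le n}X_k>u_n\Bigr)\to1-e^{-\lambda},\qquad
n\pr(X_0>u_n)=\exn N_n((0,1])\to\infty,
\label{FA}
\end{equation}
the second relation following from Fatou's lemma. Write $X_k=Y_k+R_k$, where
$Y_k:=\sum_{j\in J}c_j\ep_{k-j}$ is independent of $R_k$, and fix an integer $D>\max J$, so
that $Y_D,Y_{2D},\ldots$ are i.i.d. Given $x$, put $p:=\pr(Y>x)$,
$m:=\lceil2\lambda/p\rceil$ and $n:=Dm$. Looking only at the times $D,2D,\ldots,mD$, we get
\[
\pr\Bigl(\max_{1\le k\le n}X_k>x-C\Bigr)\ge1-(1-p)^m-mp\,\pr(R_0<-C).
\]
As $x\to\infty$, the RHS tends to $1-e^{-2\lambda}-2\lambda\pr(R_0<-C)$, which is greater
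than $1-e^{-\lambda}$ if $C$ is large enough. Comparing with~\eqref{FA}, we see that
$u_n>x-C$ for all large $x$. Therefore $n\pr(X_0>x-C)\to\infty$, whereas $np\to2\lambda D$.
\hfill$\square$

\medskip
{\em Proof of Theorem~1.} By Lemma~1, (i) means that $S/\oF\to\infty$. By Fatou's lemma,
$\liminf S/\oF\ge\sum_jc_j^\alpha$, which gives the last claim of the theorem. Clearly
(iii) implies~(ii). Since $S$ is regularly varying and is the same for all rearrangements,
(ii) implies (i) by Lemma~1 and Lemma~2 with $J=\{0\}$.

It remains to derive (iii) from (i). The idea is as follows. A large innovation makes the
process trace out a multiple of the sequence $\{c_j\}$. (Bickel and
B\"uhlmann~\cite{BiBu} used this effect to show that the closure of the class of linear
processes is very large.) Condition (i) says that a typical exceedance is due to an
extremely large innovation multiplied by a very small coefficient. We group the
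coefficients into blocks of nearly equal numbers and move the blocks so far apart that, on
the relevant time scale, an innovation is seen through one block only. The cluster sizes
are then the lengths of the blocks, which we are free to choose. Like the cycle lengths
in~\cite{BoNo}, they have to be truncated at a growing level.

First we set aside a subsequence $\{d_r\}_{r\ge1}$ of the coefficients with
$d_r\le2^{-r}$, to be used for filling the gaps between the blocks. By Potter's bounds,
\begin{equation}
\sum_r\oF(x/d_r)=O(\oF(x)).
\label{FI}
\end{equation}
In view of (i), infinitely many coefficients remain. List them as $a_1\ge a_2\ge\cdots$
and put $A(x):=\sum_i\oF(x/a_i)$. Then $A\sim S$ and $A/\oF\to\infty$.

Choose $1\le x_1<x_2<\cdots\to\infty$ such that $A(x)\ge(K^2+1)\oF(x)$ for $x\ge x_K$.
Then choose integers $L_1<L_2<\cdots$ such that $L_K\ge K^4$ and
$\sum_{i>L_K}\oF(x_K/a_i)\le\oF(x_{K+1})$. This ensures that
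\begin{equation}
\sum_{i\le L_K}\oF(x/a_i)\ge K^2\oF(x),\qquad x_K\le x\le x_{K+1}.
\label{LK}
\end{equation}
The truncation levels are $K_m:=\min\{K:\,L_K\ge m\}$. Note that $K_m\to\infty$ and
$K_m\le\lceil m^{1/4}\rceil\le m$.

We need block lengths $\tau_m\in\{1,\ldots,K_m\}$ such that, as $m\to\infty$,
\begin{equation}
\frac1m\sum_{l\le m}\ind\{\tau_l=k\}\to g_k,\quad k\ge1,\qquad
\frac1m\sum_{l\le m}\tau_l\to\frac1\theta\in[\mu,\infty].
\label{CE}
\end{equation}
To see that they exist, put $\Delta:=1/\theta-\mu\in[0,\infty]$ if $\mu<\infty$ and
$\Delta:=0$ otherwise. Draw the $\tau_m$ independently, taking $\tau_m=K_m$ with
probability $(\Delta/K_m)\wedge K_m^{-1/2}$ and a copy of $\zeta\wedge K_m$ otherwise.
Then $\pr(\tau_m=k)\to g_k$, $\exn\tau_m\to1/\theta$ and
$\sum_m m^{-2}\,\mathrm{Var}\,\tau_m<\infty$, so \eqref{CE} holds a.s.\ by Kolmogorov's
strong law. We fix one such realization.

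Cut the sequence $\{a_i\}$ into consecutive blocks of lengths $\tau_1,\tau_2,\ldots$, and
let $b_m$ be the first term of the $m$th block. All terms of that block lie in
$[b_{m+1},b_m]$. Set
\[
w_m(x):=\oF(x/b_m),\qquad W(x):=\sum_{m\ge1}w_m(x).
\]
The terms $a_i$ with $i\le L_K$ belong to the first $L_K$ blocks, whose lengths do not
exceed~$K$. So the LHS of \eqref{LK} is at most $KW(x)$, and therefore
\begin{equation}
\oF(x)=o(W(x)),\qquad \sup_m w_m(x)=w_1(x)=o(W(x)).
\label{WF}
\end{equation}
For any $y_m\ge0$, summation by parts gives
\[
\frac1W\sum_my_mw_m=\sum_m\frac{m(w_m-w_{m+1})}{W}\cdot\frac{y_1+\cdots+y_m}{m}.
\]
The weights $m(w_m-w_{m+1})/W$ are non-negative and sum to one, and each of them tends to
zero as $x\to\infty$ by~\eqref{WF}. Hence the LHS tends to the Ces\`aro limit of $\{y_m\}$
whenever the latter exists in $[0,\infty]$. Using \eqref{CE} and the inequalities
$\sum_m\tau_mw_{m+1}\le A\le\sum_m\tau_mw_m$, we obtain
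\begin{equation}
\frac1{W(x)}\sum_{m:\,\tau_m=k}w_m(x)\to g_k,\quad k\ge1,\qquad
\frac{S(x)}{W(x)}\to\frac1\theta.
\label{GK}
\end{equation}
Also, as $\tau_m\le m$,
\begin{equation}
\sum_m\tau_mw_m\le\sum_m\tau_mw_{m+1}+\sum_mm(w_m-w_{m+1})\le A+W\to0.
\label{TW}
\end{equation}

Now we place the blocks. Take $u_n\uparrow\infty$ with $nW(u_n)\to1$. By~\eqref{WF},
$M_n:=(n\oF(u_n))^{-1/2}\to\infty$, so for each $m$ there are only finitely many $n$ with
$M_n<m$. We can therefore choose integers $0=t_1<t_2<\cdots$ such that, for $m\ge2$,
\begin{equation}
t_m-t_{m-1}>\tau_{m-1},\qquad t_m-t_{m-1}>n^2\ \ \mbox{whenever}\ \ M_n<m.
\label{GA}
\end{equation}
Put the $m$th block at the positions $t_m,\ldots,t_m+\tau_m-1$, and put the $d_r$ at the
infinitely many positions left vacant. From now on, $X_k$ and $X_k^*$ refer to this
rearrangement.

Let $nW(v_n)\to\lambda\in(0,\infty)$. Then $v_n\sim\lambda^{-1/\alpha}u_n$, so that both
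$n\oF(v_n)$ and $nw_1(v_n)$ are $O(M_n^{-2})$. Call a pair $(m,s)\in\N\times\mathbb{Z}$ an
{\em echo\/} if $b_m\ep_{s-t_m}>v_n$, and a {\em full\/} echo if
$b_{m+1}\ep_{s-t_m}>v_n$. The interval of the echo is $\{s,\ldots,s+\tau_m-1\}$. If
$X_k^*>v_n$, then either this exceedance is produced by one of the coefficients $d_r$, or
$k$ lies in the interval of an echo. Conversely, $X_k^*>v_n$ throughout the interval of a
full echo.

Fix $T\in\N$. The expected number of objects of each of the following kinds tends to zero:
\begin{itemize}
\item exceedances in $[1,Tn]$ produced by the $d_r$, by~\eqref{FI};
\item echoes with $s\le0$ whose intervals meet $[1,Tn]$, by~\eqref{TW};
\item echoes with $1\le s\le Tn$ that are not full, their expected number being
$Tn\sum_m(w_m(v_n)-w_{m+1}(v_n))=Tnw_1(v_n)$;
\item echoes with $1\le s\le Tn$ and $m\le M_n$, their expected number being at most
$TnM_nw_1(v_n)=O(1/M_n)$.
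\end{itemize}
Thus, with probability tending to one, the exceedance times of $\{X^*_\bullet\}$ in
$[1,Tn]$ are exactly the points of $[1,Tn]$ covered by the intervals of the echoes $(m,s)$
with
\begin{equation}
m>M_n,\qquad 1\le s\le Tn.
\label{MS}
\end{equation}
By \eqref{GA}, for $n\ge T$, different pairs satisfying \eqref{MS} have different values of
$s-t_m$. So they are echoes independently of each other, with probabilities
$w_m(v_n)\le w_1(v_n)\to0$. Consider the points $(s/n,\tau_m)\in[0,T]\times\N$ corresponding
to these echoes. By~\eqref{GK}, their mean measure converges weakly to
$\lambda\,dt\otimes G$, its total mass tending to $\lambda T$. Hence they converge in
distribution to a finite Poisson process with that mean measure. In particular, the number
of the intervals and their lengths are tight and, with probability tending to one, the
intervals are disjoint and lie in $[1,Tn]$. After the time scaling, each of them collapses
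to an atom of mass $\tau_m$ at~$s/n$. So the process of exceedances by $\{X^*_\bullet\}$
converges to $\CP(\lambda,G)$, and by Lemma~1 the same is true for~$\{X_\bullet\}$.

In particular, $\pr(\max_{1\le k\le n}X_k\le v_n)\to e^{-\lambda}$ when
$nW(v_n)\to\lambda$, and this extends to $\lambda=0$ by monotonicity. Since
$W(x)/\pr(X_0>x)\to\theta$ by \eqref{GK} and Lemma~1, the extremal index equals~$\theta$.
\hfill$\square$

\medskip
If the coefficients are kept in decreasing order, then formula \eqref{DR} remains valid
under the sole condition~\eqref{CV}. The mean cluster size can then be infinite, as
in~\eqref{EX}, but only just.

\begin{theorem}
Let \eqref{R} and \eqref{CV} hold, and let $1=c_0\ge c_1\ge\cdots\ge0$. Then the process
\eqref{LP} has exactly one cluster law. It is given by $\pr(\zeta>j)=c_j^\alpha$, $j\ge0$,
and satisfies
\begin{equation}
\exn\zeta^p<\infty\quad\mbox{for all}\quad p\in(0,1).
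\label{MO}
\end{equation}
Conversely, for any $\alpha\in(0,2)$, every $G$ satisfying \eqref{MO} arises in this way
for a suitable distribution of~$\ep$.
\end{theorem}

{\em Proof.} Put $\nu(y):=\#\{j\ge0:\,c_jy>1\}$ and let
$n\oF(v_n)\to\lambda\in(0,\infty)$. The set $\{k:\,X_k^*>v_n\}$ is the union of the integer
intervals $[s,s+\nu(\ep_s/v_n))$ over all $s$ with $\ep_s>v_n$. If an interval with $s\le0$
contains a positive integer, then $X_0^*>v_n$, and the probability of this tends to zero.
The intervals with different $s$ are independent, and
\[
\pr\bigl(\nu(\ep/v_n)>j\,|\,\ep>v_n\bigr)=\frac{\pr(c_j\ep>v_n)}{\oF(v_n)}\to c_j^\alpha.
\]
The limit defines a proper distribution $G$ because $c_j\to0$. As in the proof of
Theorem~1, the process of exceedances by $\{X^*_\bullet\}$ converges to $\CP(\lambda,G)$,
and Lemma~1 applies with $W=\oF$.

For any $p\in(0,1)$, we have $I(c)\ge\oF(1/c)\ge c^{\alpha/p}$ for all small $c>0$. So
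\eqref{CV} gives $\sum_j\pr(\zeta>j)^{1/p}<\infty$, whence $\pr(\zeta>j)=O(j^{-p})$ by
monotonicity. As $p$ is arbitrary, \eqref{MO} follows.

Conversely, assume \eqref{MO} and put $c_j:=\pr(\zeta>j)^{1/\alpha}$. We only need to find
a law satisfying \eqref{R} for which \eqref{CV} holds. By Markov's inequality,
$\nu(y)=O(y^{\alpha/p})$ for each $p\in(0,1)$, so that
\[
r_i:=\ln^+\bigl[(1+i)^2e^{-\alpha i}\nu(e^{i+1})\bigr]=o(i),\qquad i\to\infty.
\]
The function
\[
\omega(t):=\inf_{\delta>0}\Bigl[\delta t+\sup_{i\ge0}\,(r_i-\delta i)\Bigr],\qquad t\ge0,
\]
is non-negative, non-decreasing, continuous and concave, with $\omega(i)\ge r_i$ and
$\omega(t)=o(t)$. Hence $e^{-\omega(\ln x)}$ is slowly varying. Let $\ep$ be symmetric with
$\oF(x)=\frac12x^{-\alpha}e^{-\omega(\ln x)}$ for $x\ge1$. Then
\[
\sum_{j:\,c_j>0}\oF(1/c_j)\le\sum_{i\ge0}\nu(e^{i+1})\oF(e^i)\le\sum_{i\ge0}(1+i)^{-2},
\]
and \eqref{CV} follows from~\eqref{KA}.
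\hfill$\square$

\medskip
Now we turn to the moments of the innovations. Condition \eqref{CV} implies that
$\sum_jc_j^2<\infty$, so the simple sufficient condition of Theorem~1 is of no use for
$\alpha\ge2$. Nevertheless, the rearrangement phenomenon persists right up to the second
moment.

\begin{theorem}
{\rm(a)} Let $\ep$ have any distribution with finite variance, let the $c_j$ be any real
numbers for which \eqref{LP} converges a.s., and let
\begin{equation}
\exn e^{sX_0}=\infty\quad\mbox{for some}\quad s>0.
\label{HE}
\end{equation}
Then any cluster law of $\{X_\bullet\}$ has $\mu<\infty$. Every $G$ with $\mu<\infty$ is
the cluster law of such a process.

{\rm(b)} Let $\varphi:\R_+\to\R_+$ be continuous, with $\varphi(x)=o(x^2)$ as $x\to\infty$.
Then there exist $\ep$ satisfying \eqref{R} with $\alpha=2$ and
$\exn\varphi(|\ep|)<\infty$, and $c_j>0$ satisfying~\eqref{CV}, for which conditions
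{\rm(i)--(iii)} of Theorem~1 hold.
\end{theorem}

{\em Proof.} (a) For the last claim, take a symmetric $\ep$ with
$\oF(x)\sim x^{-2}(\ln x)^{-2}$ and put $c_j:=\pr(\zeta>j)^{1/2}$. Then $\exn\ep^2<\infty$
and $\sum_jc_j^2=\mu<\infty$, so Theorem~2 applies, while \eqref{HE} holds by Lemma~1.

To prove the first claim, we show that the conclusion of Lemma~2 is impossible. Since the
tails may be quite irregular, we compare them through test functions, in the spirit of the
work of Rudin~\cite{Ru} and of Foss and Korshunov~\cite{FoKo} on lower limits for ratios of
convolution tails.

By \eqref{HE}, $\ep$ is non-degenerate, so symmetrization and the three series theorem give
$\sum_jc_j^2<\infty$. Centring the innovations therefore changes $X_k$ only by a constant,
and we can assume that $\exn\ep=0$. Put
\[
c^\pm:=\max_jc_j^\pm,\qquad V:=c^+\ep^++c^-\ep^-,\qquad
s_0:=\sup\{s\ge0:\,\exn e^{sV}<\infty\}.
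\]
Let $\rho_j$ be equal to $c_j/c^+$, $|c_j|/c^-$ or $0$ according as $c_j$ is positive,
negative or zero. Then $\rho_j\le1$, $\sum_j\rho_j^2<\infty$ and
$\xi_j:=c_j\ep_{-j}\le\rho_jV_j$, where $V_j$ is the copy of $V$ formed from~$\ep_{-j}$.

For $s>0$ and $b\in[2/s,\infty]$, set
\[
f(x)=f_{s,b}(x):=\left\{
\begin{array}{ll}
e^{sx}, & x\le b,\\
e^{sb}(x/b)^2, & x>b.
\end{array}\right.
\]
We claim that
\begin{equation}
\exn f\Bigl(\sum_j\xi_j\Bigr)\le
2\exp\Bigl\{2s^2\sum_j\exn\xi_j^2+\exn f(V)\sum_j\rho_j^2\Bigr\}.
\label{UB}
\end{equation}
By Fatou's lemma it suffices to consider finite sums. Put
$\xi_j'':=\xi_j\ind\{\xi_j>2/s\}$ and $\xi_j':=\xi_j-\xi_j''$. The function $\ln f$ is
increasing and concave, vanishes at zero and has slope at most~$s$. In particular,
$f(x+y)\le f(x)f(y)$ for $x,y\ge0$, and so
\[
f\Bigl(\sum_j\xi_j\Bigr)\le\Bigl(1+e^{s\sum_j\xi_j'}\Bigr)\prod_jf(\xi_j'')
=\prod_jf(\xi_j'')+\prod_jf(\xi_j).
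\]
As $f(x)/x^2$ is non-decreasing for $x\ge2/s$, we have $f(\xi_j)\le\rho_j^2f(V_j)$ on the
event $\{\xi_j>2/s\}$. Moreover, $e^z\ind\{z\le2\}\le1+z+2z^2$ for all real~$z$. Therefore
\[
\exn f(\xi_j'')\le1+\rho_j^2\,\exn f(V),\qquad
\exn f(\xi_j)\le1+2s^2\exn\xi_j^2+\rho_j^2\,\exn f(V),
\]
and \eqref{UB} follows by independence. Taking $b=\infty$ in \eqref{UB}, we see from
\eqref{HE} that $s_0<\infty$.

We will also use the following observation. If a random variable $U$ is such that
$\pr(X_0+C>x)/\pr(U>x)\to\infty$, then for any $K$ there is a $y_K$ such that
\begin{equation}
\exn h(X_0+C)\ge\int_{y_K}^\infty\pr(X_0+C>x)\,dh(x)\ge K\bigl(\exn h(U)-h(y_K)\bigr)
\label{LB}
\end{equation}
for all continuous non-decreasing $h\ge0$. Now suppose that $\mu=\infty$.

First let $s_0=0$. For $x>0$ we have $\pr(V>x)=\pr(c^+\ep>x)+\pr(-c^-\ep>x)$. Apply Lemma~2,
with a one-point set $J$, to each of the variables $c^+\ep$ and $-c^-\ep$ that is unbounded
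above. This shows that \eqref{LB} holds for $U=V$ and some $C>0$. Since $\exn V^2<\infty$,
the expectation $\exn f_{s,b}(V)$ is finite and continuous in $b\in[2/s,\infty)$, and
$\exn f_{s,2/s}(V)\to1$ as $s\to0$. On the other hand, $\exn f_{s,b}(V)\to\infty$ as
$b\to\infty$ because $s_0=0$. So for every small $s$ we can choose $b$ with
$\exn f(V)=3$. By~\eqref{UB}, we then have $\exn f(X_0)\le B$, where $B<\infty$ does not
depend on $s\le1$. Now \eqref{LB} gives
\[
e^{sC}B\ge\exn f(X_0+C)\ge K(3-e^{sy_K}).
\]
Letting $s\to0$, we get $B\ge2K$ for every $K$, a contradiction.

Next let $0<s_0<\infty$. The set $J:=\{j:\,\rho_j=1\}$ is finite, and there is a
$\rho\in(0,1)$ such that $\rho_j\le\rho$ for $j\notin J$. Put $Y:=\sum_{j\in J}\xi_j$,
$R:=X_0-Y$, and fix $s\in(s_0,s_0/\rho)$. Then $\exn e^{sY}=\infty$, because at least one
of $\exn e^{sc^+\ep}$, $\exn e^{-sc^-\ep}$ is infinite. Also $\exn e^{sR}<\infty$, by
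\eqref{UB} for the sum over $j\notin J$, with $b=\infty$ and with $\rho V$, $\rho_j/\rho$
in place of $V$, $\rho_j$. By Lemma~2, \eqref{LB} holds for $U=Y$. For
$h(x):=e^{s(x\wedge b)}$ it gives
\[
\exn h(Y)\,\exn e^{s(R+C)^+}\ge\exn h(X_0+C)\ge K\bigl(\exn h(Y)-e^{sy_K}\bigr).
\]
As $b\to\infty$, we have $\exn h(Y)\to\infty$. Hence $\exn e^{s(R+C)^+}\ge K$ for every
$K$, which is again a contradiction.

\smallskip
(b) We let $x^2\oF(x)$ consist of a sequence of bumps, far apart and each much higher than
the previous one. The coefficients will move each bump back onto its predecessor. Put
\[
H_m:=2^{3^m},\qquad \ell_m(t):=H_me^{-|t-z_m|/m},\qquad \ell(t):=\sum_{m\ge1}\ell_m(t),
\]
where the numbers $z_m>0$ are chosen successively, so large that $z_{m+1}\ge2z_m$ and
\begin{equation}
(m+1)H_{m+1}e^{-z_m/(m+1)}\le2^{-m},\qquad
\int_0^\infty\varphi(e^t)e^{-2t}\ell_m(t)\,dt\le2^{-m}.
\label{ZM}
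\end{equation}
The last condition can be met since $\varphi(e^t)e^{-2t}$ is bounded on $\R_+$ and tends
to zero. By~\eqref{ZM}, $\ell(0)<\infty$. The function $\ln\ell_m$ is Lipschitz with
constant $1/m$, so $\ell$ is finite and $\ln\ell$ is Lipschitz with constant~$1$. Moreover,
$\ell_m(t)=o(\ell_{m+1}(t))$ as $t\to\infty$ for each $m$, so any finite number of terms of
$\ell$ is negligible. It follows that, for any fixed $a$,
\begin{equation}
\frac{\ell(t+a)}{\ell(t)}\to1,\qquad
\frac1{\ell(t)}\sum_mm\,\ell_m(t)\to\infty,\qquad t\to\infty.
\label{SV}
\end{equation}
Define a symmetric $\ep$ by
\[
\pr(|\ep|>x):=x^{-2}\ell(\ln x)/\ell(0),\qquad x\ge1;
\]
the RHS decreases continuously from $1$ to $0$. Then \eqref{R} holds with $\alpha=2$. The
density of $\ln|\ep|$ does not exceed $3e^{-2t}\ell(t)/\ell(0)$, so
$\exn\varphi(|\ep|)<\infty$ by~\eqref{ZM}.

Put $h_m:=z_{m+1}-z_m\ge z_m$, and let $\{c_j\}$ consist of $n_m$ copies of $e^{-h_m}$ for
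each $m\ge1$, where
\[
n_m:=\bigl\lceil me^{2h_m}H_m/H_{m+1}\bigr\rceil.
\]
The number being rounded up is at least one by~\eqref{ZM}. For $i>m$ we have
$z_i-h_m\ge z_{i-1}$, and therefore
\[
\int_0^{h_m}\ell(t)\,dt\le\sum_{i\le m}2iH_i+\sum_{i>m}iH_ie^{-z_{i-1}/i}\le2m^2H_m+1.
\]
Consequently, as $H_{m+1}=H_m^3$,
\[
n_mI(e^{-h_m})=n_me^{-2h_m}\Bigl(1+\frac2{\ell(0)}\int_0^{h_m}\ell(t)\,dt\Bigr)
=O(m^3/H_m),
\]
which proves~\eqref{CV}. Finally,
\[
\ell(t+h_m)\ge\ell_{m+1}(t+h_m)=H_{m+1}e^{-|t-z_m|/(m+1)}\ge\frac{H_{m+1}}{H_m}\,\ell_m(t),
\]
so that, by~\eqref{SV},
\[
\frac{S(e^t)}{\oF(e^t)}=\sum_mn_me^{-2h_m}\frac{\ell(t+h_m)}{\ell(t)}
\ge\frac1{\ell(t)}\sum_mm\,\ell_m(t)\to\infty.
\]
By Lemma~1, this is condition (i) of Theorem~1.
\hfill$\square$

\medskip\noindent{\bf Remark~1} For a fixed law satisfying \eqref{R}, either every $G$ is
the cluster law of a process~\eqref{LP} with such innovations, or no $G$ with $\mu=\infty$
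is. Indeed, if some real coefficients give $\mu=\infty$, then $S/\oF\to\infty$ by Lemmas~1
and~2, and Theorem~1 applies to the non-zero numbers~$|c_j|$.

The first alternative holds whenever $\alpha<2$ and $\liminf_{x\to\infty}x^\alpha\oF(x)=0$.
To see this, choose $1\le y_m\uparrow\infty$ with $y_m^\alpha\oF(y_m)\le2^{-m}$ and take
$\lceil y_m^\alpha\rceil$ coefficients equal to $1/y_m$ for each~$m$. Then \eqref{CV} holds
by~\eqref{KA}, while $\sum_jc_j^\alpha=\infty$.

In the family $\oF(x)\sim x^{-\alpha}(\ln x)^\beta$, the first alternative holds {\em if
and only if\/} $\alpha<2$ and $\beta<0$. Indeed, if $\beta\ge0$ or $\alpha\ge2$, then, for
large $x$ and all $y\ge1$,
\[
\oF(xy)/\oF(x)\le2y^{-\alpha}(1+\ln y)^{\beta^+}\le\mbox{const}\cdot I(1/y),
\]
because $I(1/y)\ge\max\{\oF(y),I(1)y^{-2}\}$. So \eqref{CV} implies that $S=O(\oF)$.

\medskip\noindent{\bf Remark~2} The range of $\theta$ in Theorem~1 cannot be enlarged. If a
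rearrangement has extremal index $\theta>0$ and $N_n$ converges to $\CP(\lambda,G)$, then
$\exn N_n((0,1])\to\lambda/\theta$, and Fatou's lemma gives $\mu\le1/\theta$. The equality
$\theta=1/\mu$ holds under additional conditions~\cite{HsHuLe}, and it holds for the
sequences constructed in~\cite{BoNo}. That it can fail was shown by Smith~\cite{Sm} for a
regenerative sequence and in~\cite{AbFrFr} for dynamical systems. By Theorem~1, all pairs
$(G,\theta)$ with $\theta\le1/\mu$ already occur among the rearrangements of the single
process~\eqref{EX}. Note also that, by Theorem~3(b), formula \eqref{DR} can fail even when
$\sum_jc_j^\alpha<\infty$.

\medskip\noindent{\bf Remark~3} We do not know whether condition \eqref{HE} can be dropped
from Theorem~3(a). Our argument says nothing about linear processes whose upper tail
decays faster than any exponential, such as those with bounded or Gaussian innovations.

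\end{document}
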